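# Limits of Observational Auditing for Binary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observational audit tests label differential privacy (Label DP) by asking an attacker to tell training labels from counterfactual ones. We show that the game of Kalemaj et al. (2025) is limited even when the counterfactual distribution is exact and the attacker is unbounded. Suppose that a mechanism on $n$ records with binary labels passes the game on *every* data distribution, with constant $\epsilon$ and $\delta=\exp(-\ln^3 n)$. We ask how many records an $(\epsilon',n^{-5/2})$-Label DP algorithm needs to match it on a statistical task. For a large enough constant $\epsilon'$, the worst-case answer is $\tilde\Theta(n^2)$. The lower bound comes from label aggregation preceded by a collision test. If the feature marginal is known and each label is either determined by the features or a fair coin, there is a threshold at $\tilde\Theta(n^{3/2})$ records. Above it, $\epsilon'=3\epsilon$ suffices. Below it, some task forces $\epsilon'\ge\ln n-O(1)$, which is no better than what holds without any audit. A variant of the game that shows both labels has no such gap: $n$ records suffice.

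## 1 Introduction

Privacy audits usually plant random canaries in the training data. Kalemaj et al. (2025) avoid this intervention by using the randomness already present in the labels. After training, a challenger shows each record with either its training label or a fresh label from a proxy distribution, and the attacker guesses which. The evident weakness of this design is the proxy, and the error of the counterfactual distribution has been the focus of related work as well.

This paper asks what the audit would establish if that weakness were removed. We grant an exact proxy, an unbounded attacker who knows the data distribution, and exact knowledge of the attacker's success probabilities. We also let the auditor try every data distribution, including those with no label noise.

One might expect a mechanism that survives all of this to be a Label DP mechanism apart from repairable behavior on rare inputs. We show that it need not be. It can solve tasks that no Label DP algorithm solves without polynomially more data.

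**Approach and contributions.** Whenever the challenger shows a counterfactual label, it withholds the training label. The noise in the withheld labels can then mask the others. A mechanism can rely on this mask under every distribution, because a few repeated records suffice to certify that label noise exists. Exploiting the noise under Label DP takes far more repetitions.

The table gives the worst-case number of records that an $(\epsilon',n^{-5/2})$-Label DP algorithm needs to match a passing mechanism, up to a small constant loss in success probability. Labels are binary, and passing is made precise in Definition 2.

| Game | Distributions in the task | Lower bound | Upper bound |
|---|---|---|---|
| Standard | All | $n^2/(e^{\epsilon'}\ln^9 n)$, for $e^{\epsilon'}\le\sqrt n/\ln^8 n$ | $O(n^2)$, with $\epsilon'=2(e^{2\epsilon}-1)$ |
| Standard | Known feature marginal, $\Pr[y=1\mid x]\in\{0,\frac12,1\}$ | $n^{3/2}/\ln^3 n$, for $\epsilon'\le\ln n-O(1)$ | $O(n^{3/2}\ln^2 n)$, with $\epsilon'=3\epsilon$ |
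| Paired | All | — | $n$, with $\epsilon'=3\epsilon$ |

In brief, we:

- Show that label aggregation, preceded by a noise test, passes on every distribution and attains the largest possible gap up to logarithmic factors (Section 4).
- Locate the threshold in the second row, where the attainable privacy falls from the trivial $\ln n$ to $3\epsilon$ (Section 5).
- Trace the gap to the withheld labels. It disappears in a paired game that is still observational (Section 6).

The separating tasks are constructed for the purpose, and the last two upper bounds are not computationally efficient.

## 2 Background and prior work

One-run audits were analyzed by Steinke et al. (2023) and Mahloujifar et al. (2025). Kazmi et al. (2024) and Kalemaj et al. (2025) replace the intervention by synthetic counterfactuals. Cebere et al. (2026) and Yang et al. (2026) correct post-hoc audits for distribution shift. Our lower bounds hold with no shift, so corrections of this kind do not affect them.

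The closest limitation is the *interference* gap studied by Keinan et al. (2025). They show that mechanisms such as XOR and counting defeat a one-run audit with uniformly random canaries. Hiding a record behind the randomness of others is also the idea of noiseless and distributional privacy (Bhaskar et al., 2011; Bassily et al., 2013). Busa-Fekete et al. (2024) measure this effect for label aggregation, and Izzo et al. (2022) show that resisting membership inference can take less noise than DP.

Plain XOR and plain aggregation fail the observational game when labels are nearly deterministic. Our mechanisms pass on all distributions. Our lower bounds also apply to every Label DP algorithm for the task, although such an algorithm may publish all the features and has just one bit per record to protect.

We compare privacy notions through statistical tasks, as Bun et al. (2023) do for replicability. Blanc and Valiant (2024) use subsampling for an analogous comparison between adversaries in robust statistics. Nissim et al. (2018) use the entropy of a sample as a mask in their study of post hoc generalization. Other borrowed tools are credited where they appear.

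## 3 Preliminaries

A record is a pair $(x,y)$, with a public feature $x$ from a finite set and a binary label $y$. We write $P\approx_{\epsilon,\delta}P'$ if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

Throughout, $\epsilon>0$ is fixed, $n$ is even and large, and $\delta_n=\exp(-\ln^3 n)$. Asymptotic notation may depend on fixed constants such as $\epsilon$, but not on the mechanism or the distribution. The notation $\tilde\Theta$ hides powers of $\ln n$, and distances between laws are in total variation.

**Definition 1 (Label DP).** An algorithm $A$ is $(\epsilon',\delta')$-Label DP if $A(D)\approx_{\epsilon',\delta'}A(D')$ whenever $D$ and $D'$ differ in one label.

This implies the two-sided simulation-based definition of Kalemaj et al. for every imputation simulator. Conversely, their definition with parameters $(\epsilon',\delta')$ implies ours with $(2\epsilon',(1+e^{\epsilon'})\delta')$.

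> **Algorithm 1: Observational label inference with an exact proxy**
>
> 1. Draw $(x_i,y_i^0)\sim\mathcal D$ independently for $i\in[n]$. Run $M$ on these records to get $o$.
> 2. For each $i$, draw $y_i^1\sim\mathcal D\mid x_i$ and a fair bit $b_i$.
> 3. *Standard game:* show the attacker $o$ and all $(x_i,y_i^{b_i})$.
> 4. *Paired game:* instead show $o$ and all $(x_i,y_i^{b_i},y_i^{1-b_i})$.

The standard game is Algorithm 2 of Kalemaj et al., with $\tau=0$ and every record a canary.

**Definition 2 (Passing).** A mechanism $M$ *passes* a game if the following holds for every distribution $\mathcal D$ and every $i$. The laws of the attacker's view together with the other bits $b_{-i}$, conditioned on $b_i=0$ and on $b_i=1$, are $\approx_{\epsilon,\delta_n}$.

Passing is a property of the game's distribution, not the outcome of a single run. It implies that for every event $E$ and guess $b_i'$ determined by the view and $b_{-i}$,
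$$\Pr[E,\ b_i'=b_i]\le e^\epsilon\Pr[E,\ b_i'\ne b_i]+\delta_n .$$
This is the inequality on which the tail bound of Kalemaj et al. rests. Revealing $b_{-i}$ only strengthens our lower bounds. Among the upper bounds, Theorems 8 and 9 use it and Theorem 6 does not.

Every $(\epsilon,\delta_n)$-Label DP mechanism passes both games. Indeed, $y_i^0$ and $y_i^1$ are exchangeable, so changing $b_i$ amounts to changing one training label while keeping the shown labels fixed.

**Definition 3 (Statistical task).** A task is a family of distributions, each with a set of valid outputs. The *success probability* of an algorithm is the minimum, over the family, of the probability that its output on i.i.d. records is valid.

## 4 Label aggregation passes the audit

Both lower bounds use the feature set $[Q]$ and the parameters
$$m=n/2,\qquad Q=\lfloor n^2/\ln^4 n\rfloor,\qquad \kappa=m^2/(2Q)=\Theta(\ln^4 n).$$
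If the labels are deterministic, there are only $Q$ possible records, and $m$ draws contain about $\kappa$ duplicates or more. A clearly smaller count certifies label noise. This is a coincidence test in the style of Paninski (2008), with noise added as in Aliakbarpour et al. (2018).

> **Algorithm 2: Release after a noise test**
>
> **Input:** $n$ records and a second-stage mechanism $M_2$.
>
> 1. Let $Z$ be $m$ minus the number of distinct records among the first $m$.
> 2. If $Z+\mathrm{Lap}(1/\epsilon)>0.9\kappa$, output $\bot$.
> 3. Otherwise output $M_2$ applied to the last $m$ records.

Call $\mathcal D$ *concentrated* if some set of at most $1.01Q$ records has probability at least $0.99$.

**Lemma 4 (Noise test).** The test in Algorithm 2 is $\epsilon$-DP. On a concentrated distribution it accepts with probability $e^{-\Omega(\ln^4 n)}$. It accepts with probability $1-o(1)$ if every record has probability $O(1/Q)$ and two independent records coincide with probability at most $0.86/Q$.

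For *label aggregation*, write the labels as $\pm1$, and let $s=\lceil\ln^4 n\rceil$ and $B=\lfloor m/s\rfloor$. The second stage forms $B$ bags of $s$ consecutive records. For bag $j$ it releases the list $T_j$ of features and the number $z_j$ equal to $0.8$ times the sum of the labels. It adds no noise.

**Theorem 5 (Nearly quadratic gap).** Algorithm 2 with label aggregation passes the standard game, and it solves a certain task with probability $1-o(1)$. Suppose that
$$e^{\epsilon'}\le\frac{\sqrt n}{\ln^8 n}\qquad\text{and}\qquad N\le\frac{n^2}{e^{\epsilon'}\ln^9 n}.$$
Then every $(\epsilon',\delta')$-Label DP algorithm with $N$ records solves this task with probability at most $o(1)+O(N\delta'/n)$.

**The task.** Each feature $x$ has hidden signs $\sigma_x,\theta_x\in\{\pm1\}$. Its probability is proportional to $1+\sigma_x/5$, and its label has mean $0.8\,\theta_x$. The family consists of the sign choices for which $\sum_x\sigma_x$, $\sum_x\theta_x$ and $\sum_x\sigma_x\theta_x$ are at most $Q/\sqrt n$ in absolute value.

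An output consists of $B$ bags $T_j\in[Q]^s$ with forecasts $z_j\in\mathbb R$. A bag is *clean* if none of its features is listed twice in the output. A clean bag has loss
$$\Big(z_j-\sum_{x\in T_j}\theta_x\Big)^2+\frac52\sum_{x\in T_j}\sigma_x ,$$
and any other bag has loss $s$. The output is valid if the total loss is at most $0.86\,sB+\sqrt{ns}\,\ln n$.

A private algorithm must perturb some of its forecasts. It could compensate by choosing features that it has seen twice, and it has enough of these once $N$ is about $n^{3/2}$. The second term of the loss prevents this: it charges for frequent features, and repeated features tend to be frequent. The accuracy requirement is stringent, since the excess loss that we prove is only a fraction of order $e^{-\epsilon'}/\ln^4 n$ of the total.

No passing mechanism has a substantially larger gap.

**Theorem 6 (Quadratically many records suffice).** Let $M$ pass the standard game, and let $N\ge n^2$. Running $M$ on $n$ records drawn with replacement from $N$ records is $\big(2(e^{2\epsilon}-1),\,O(n^{-3})\big)$-Label DP. For every $\mathcal D$, the output law is within $n^2/N$ of $M(\mathcal D^n)$.

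## 5 A threshold when the feature marginal is known

Say that $\mathcal D$ has *all-or-nothing noise* if $\Pr[y=1\mid x]\in\{0,\frac12,1\}$ for every $x$. Labels are in $\{0,1\}$ from now on, except in Appendix B. Passing still refers to every distribution. Only the task is restricted.

There is a trivial benchmark. Randomized response with $\epsilon'=\ln(n/\beta)$ changes no label with probability at least $1-\beta$. Hence *every* mechanism is within $\beta$ of an $(\ln n+\ln(1/\beta))$-Label DP mechanism. The next theorem shows that passing may improve on this by only an additive constant.

**Theorem 7 (Below the threshold).** Let $\alpha=(e^\epsilon-1)/(e^\epsilon+63)$. There is a task with uniform features and all-or-nothing noise, and a mechanism that passes the standard game and solves it with probability at least $\frac{1+\alpha}{2}-o(1)$. Every $(\epsilon',\delta')$-Label DP algorithm with $N\le n^{3/2}/\ln^3 n$ records solves it with probability at most
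$$\frac12+O\Big(\frac{e^{\epsilon'}+N\delta'}{n}\Big)+o(1).$$

The mechanism releases a linear hash of the labels. The label noise randomizes the hash in every direction but one, and the task asks for that direction to be correct. Finding the direction takes $\Omega(n)$ repeated features, whereas certifying the noise takes polylogarithmically many.

**Theorem 8 (Above the threshold).** Let $M$ pass the standard game. Fix a feature marginal and a constant $C>0$. There is a $(3\epsilon,n^{-C})$-Label DP algorithm with $\lceil 2n^{3/2}\ln^2 n\rceil$ records whose output law is within $o(1)$ of $M(\mathcal D^n)$, for every $\mathcal D$ with that marginal and all-or-nothing noise.

The proof uses the fact that two fair labels for one feature disagree with probability $\frac12$. This is also the probability that the challenger withholds a label. A pair of records can therefore reproduce the attacker's uncertainty exactly.

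## 6 Standard versus paired games

The paired game uses the same proxy and leaves training untouched. It is an observational version of the two-label canaries of Malek Esmaeili et al. (2021). Once $b_{-i}$ is known, it withholds no other training label.

**Theorem 9 (No gap for the paired game).** Let $M$ pass the paired game, and fix $C>0$. There is a $(3\epsilon,n^{-C})$-Label DP algorithm with $n$ records whose output law is within $o(1)$ of $M(\mathcal D^n)$ for every $\mathcal D$.

Theorems 8 and 9 follow from one lemma. Define the *posterior vector* $q\in[0,1]^n$ of a game by letting $q_i$ be the probability that $y_i^0=1$, given the shown records and the bits. In the paired game, $q_i=y_i^0$. In the standard game, $q_i=y_i^0$ if $b_i=0$, and $q_i=\Pr[y=1\mid x_i]$ otherwise.

**Lemma 10 (Repair).** Let $M$ pass one of the two games, and fix $C>0$. There is an algorithm $\hat M(x,q)$ that is $(3\epsilon,n^{-C})$-DP with respect to changing one coordinate of $q$, with the following property. For every $\mathcal D$, if $(x,q)$ are the features and posterior vector of that game, then the law of $\hat M(x,q)$ is within $o(1)$ of $M(\mathcal D^n)$.

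Thus the standard game vouches for a private algorithm that is *given* the true label probabilities of half its records. The extra records pay for not having them.

## 7 Discussion

The examples above pass against unbounded attackers with an exact proxy. Better attack scores and better proxies therefore cannot expose them in the standard game. A change to the game can, and no intervention is needed.

Theorem 9 concerns the distribution of the paired game with an exact proxy. It does not say how much one run can detect. We also leave open the exponent for a known marginal with general label noise, whether the factor $e^{-\epsilon'}$ in Theorem 5 is optimal, and whether the repair can be made efficient.

## References

- Aliakbarpour, Diakonikolas, Rubinfeld (2018). Differentially private identity and equivalence testing of discrete distributions. ICML.
- Bassily, Groce, Katz, Smith (2013). Coupled-worlds privacy. FOCS.
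- Bhaskar, Bhowmick, Goyal, Laxman, Thakurta (2011). Noiseless database privacy. ASIACRYPT.
- Blanc, Valiant (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- Bun et al. (2023). Stability is stable. STOC.
- Busa-Fekete et al. (2024). Auditing privacy mechanisms via label inference attacks. NeurIPS.
- Cebere, Even, Bleistein, Bellet (2026). Privacy auditing with zero (0) training run. arXiv:2605.14591.
- Chor et al. (1985). The bit extraction problem or $t$-resilient functions. FOCS.
- Dwork, Kenthapadi, McSherry, Mironov, Naor (2006). Our data, ourselves. EUROCRYPT.
- Dwork, Lei (2009). Differential privacy and robust statistics. STOC.
- Ghazi et al. (2023). User-level differential privacy with few examples per user. NeurIPS.
- Izzo, Yoon, Arik, Zou (2022). Provable membership inference privacy. arXiv:2211.06582.
- Kalemaj, Melis, Boucher, Mironov, Mahloujifar (2025). Observational auditing of label privacy. arXiv:2511.14084.
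- Kazmi et al. (2024). PANORAMIA. NeurIPS.
- Keinan, Shenfeld, Ligett (2025). How well can differential privacy be audited in one run? arXiv:2503.07199.
- Mahloujifar, Melis, Chaudhuri (2025). Auditing $f$-differential privacy in one run. ICML.
- Malek Esmaeili et al. (2021). Antipodes of label differential privacy: PATE and ALIBI. NeurIPS.
- Maurer (2003). A bound on the deviation probability for sums of non-negative random variables. JIPAM.
- Nissim, Smith, Steinke, Stemmer, Ullman (2018). The limits of post-selection generalization. arXiv:1806.06100.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory.
- Steinke, Nasr, Jagielski (2023). Privacy auditing with one (1) training run. NeurIPS.
- Yang, Pradhan, Chen, Kaski, Honkela (2026). Shift-aware score transport for privacy auditing without retraining. arXiv:2610.31549.

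## Appendix A: Certifying label noise

**Proof of Lemma 4.** Changing one record changes $Z$ by at most one, so the test is $\epsilon$-DP.

Suppose that a set of at most $1.01Q$ records has mass at least $0.99$. Split these records into pieces of mass at most $1/m$. This creates at most $R=1.01Q+m$ pieces and can only reduce the number of duplicates. Count duplicates among the first $\mathrm{Poi}(0.99m)$ draws, a number that exceeds $m$ with probability $e^{-\Omega(m)}$.

The piece counts $N_v$ are then independent Poisson variables with means $\lambda_v\le1$, and $\sum_v\lambda_v\ge0.99^2m$. Put $Z_v=(N_v-1)_+$. Its mean is $g(\lambda_v)$, where $g(\lambda)=\lambda-1+e^{-\lambda}$. By convexity,
$$\sum_v\mathbb EZ_v\ \ge\ R\,g(0.99^2m/R)=\Big(\frac{0.99^4}{1.01}-o(1)\Big)\kappa\ \ge\ 0.95\kappa .$$
Also $\mathbb EZ_v^2\le\mathbb E N_v(N_v-1)=\lambda_v^2\le3g(\lambda_v)$.

A sum of independent nonnegative variables falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum_v\mathbb EZ_v^2))$ (Maurer, 2003). So $Z\ge0.92\kappa$ except with probability $e^{-\Omega(\kappa)}$. The Laplace noise is at most $-0.02\kappa$ with probability $e^{-\Omega(\kappa)}$, which proves the second claim.

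For the last claim, $Z$ is at most the number of equal pairs. That number has mean at most $0.86\kappa$ and variance $O(\kappa+m^3/Q^2)=O(\kappa)$. Chebyshev's inequality finishes the proof. ∎

Let $r_x\le\frac12$ be the probability of the minority label at $x$, with ties broken arbitrarily. Generate each training label as follows. With probability $2r_x$ the record is *free* and its label is a fair coin. Otherwise it receives the majority label.

Fix a target $i>m$. A record $j>m$ with $j\ne i$ is a *mask* if it is free and $b_j=1$. If $\mathcal D$ is not concentrated, then every set $S$ of at most $Q/100$ features satisfies
$$\Pr[j\text{ is a mask and }x_j\notin S]=\mathbb E\big[r_x\mathbf 1\{x\notin S\}\big]>0.01. \tag{1}$$
This holds because the majority records, together with the minority records over $S$, number at most $1.01Q$.

Let $\Xi$ consist of the features, the shown labels, $b_{-i}$, the set of masks, and all training labels except those of $i$ and the masks. Given $\Xi$, the labels of the masks are independent fair coins. Let $P_0,P_1$ be the conditional output laws of $M_2$ for the two values of label $i$.

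**Lemma 11 (Masking).** Suppose that for every non-concentrated $\mathcal D$ and every $i>m$ we have $P_0\approx_{\epsilon,\beta}P_1$, except with probability $\beta$ over $\Xi$, where $\beta=e^{-\Omega(\ln^4 n)}$. Then Algorithm 2 passes the standard game.

*Proof.* For $i\le m$, the mechanism is $\epsilon$-DP in label $i$, and the exchangeability argument of Section 3 applies.

Let $i>m$. The law of $\Xi$ does not depend on $b_i$. If $\mathcal D$ is concentrated, the output is $\bot$ except with probability $e^{-\Omega(\ln^4n)}\le\delta_n$. Otherwise, condition on $\Xi$, which fixes the law of the test. The second stage has law $P_0$ or $P_1$ when $b_i=0$, and a mixture of the two when $b_i=1$. The views are therefore $\approx_{\epsilon,2\beta}$. ∎

## Appendix B: Proof of Theorem 5

**Passing.** Let $\mathcal D$ be non-concentrated. If the target is in no bag, then $P_0=P_1$. Otherwise, by (1) and a Chernoff bound, its bag has $k\ge s/200$ masks except with probability $e^{-\Omega(s)}$.

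The laws $P_0,P_1$ differ only in the sum of that bag. Up to an affine map, they are $\mathrm{Bin}(k,\frac12)$ and $1+\mathrm{Bin}(k,\frac12)$, as in the binomial mechanism of Dwork et al. (2006). Consecutive binomial probabilities have ratio $(k-j)/(j+1)$. This lies in $[e^{-\epsilon},e^\epsilon]$ when $|j-k/2|\le ck$, for a constant $c>0$. Hoeffding's inequality and Lemma 11 show that the mechanism passes.

**Success of the mechanism.** In the task's family, two records coincide with probability $(1.04\cdot0.82+o(1))/Q<0.86/Q$. So the test accepts with probability $1-o(1)$.

For one record, the error $0.8y-\theta_x$ has second moment $0.36$ and mean $O(n^{-1/2})$. Also $\mathbb E\sigma_x=0.2+O(n^{-1/2})$. If every bag were charged as clean, the total loss would have mean $0.86sB+O(\sqrt n)$ and variance $O(Bs^2)=O(ns)$. The expected number of unclean bags is $O(\ln^4 n)$, and each changes the loss by $O(s^2)$. By the inequalities of Chebyshev and Markov, the output is valid with probability $1-o(1)$.

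**The prior.** Draw all signs independently and uniformly. They lie in the family with probability $1-O(n/Q)$, so it suffices to bound the average success probability.

Let $N_0=n^2/(e^{\epsilon'}\ln^9n)$ and $\mu=2N_0/Q$. Generate $\mathrm{Poi}(\mu(1+\sigma_x/5))$ labeled records for each feature $x$, shuffle them, and run the algorithm on the first $N$. There are at least $N$ with probability $1-o(1)$. We analyze the output given all the generated records.

Call a feature a *singleton* if it occurs exactly once among them. Given the features, the labels of the singletons are independent uniform signs, independent of the other labels.

**A private algorithm gets many sums wrong.** Call a bag *exact* if it is clean, consists of singletons, and satisfies $|z_j-0.8\sum_{x\in T_j}y_x|<0.8$. Let $K$ be the number of inexact bags, with $K=\infty$ for a malformed output. Fix the features and put $F(k)=\Pr[K\le k]$. The following recursion is modeled on that of Mahloujifar et al. (2025).

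For a fixed output, flipping the label of a feature in an exact bag makes that bag inexact and affects no other bag. Flipping a singleton's label also preserves the law of the data. Label DP therefore gives, for each singleton $x$,
$$\Pr[x\text{ is in an exact bag},\ K\le k]\le e^{\epsilon'}\Pr[x\text{ is in an inexact bag},\ K\le k+1]+\delta'.$$
The term $\delta'$ is needed only for the at most $N$ singletons that the algorithm receives. Summing over $x$,
$$s(B-k)F(k)\le e^{\epsilon'}s(k+1)F(k+1)+N\delta'.$$
Let $k_0=\lfloor Be^{-\epsilon'}/8\rfloor$. For $k<2k_0$, this gives $F(k)\le\frac13F(k+1)+O(N\delta'/n)$. Iterating,
$$\Pr[K\le k_0]\le3^{-k_0}+O(N\delta'/n). \tag{2}$$
Here $k_0=\Theta(ne^{-\epsilon'}/\ln^4n)$. The hypotheses on $\epsilon'$ and $N$ imply
$$\sqrt{ns}\,\ln n=o(k_0)\qquad\text{and}\qquad n\mu=o(k_0). \tag{3}$$

**Inexact bags are costly.** Condition on the records and the output. All signs remain independent. For a feature seen $\ell$ times, the posterior odds of $\sigma_x=1$ are $1.5^\ell e^{-0.4\mu}$. Since $\tanh$ is 1-Lipschitz,
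$$\mathbb E\sigma_x\ge\frac{1.5^\ell-1}{1.5^\ell+1}-\frac\mu5 .$$
Put $c_x=\operatorname{Var}\theta_x+\frac52\mathbb E\sigma_x$. Then
$$c_x+\frac\mu2\ \ge\ \begin{cases}1+0, & \ell=0,\\ 0.36+0.5=0.86, & \ell=1,\\ 0+\frac52\cdot\frac5{13}>0.96, & \ell\ge2.\end{cases}$$

A clean bag has expected loss $\Delta_j^2+\sum_{x\in T_j}c_x$, where $\Delta_j=z_j-\sum_{x\in T_j}\mathbb E\theta_x$. Define
$$W=\sum_{j\text{ clean}}\Delta_j^2+0.1\cdot\#\{\text{bags that are unclean or contain a non-singleton}\}.$$
The total loss has conditional mean at least $(0.86-\mu/2)sB+W$. A singleton has $\mathbb E\theta_x=0.8y_x$, so each inexact bag contributes at least $0.1$ to $W$. Thus $W\ge0.1K$.

Clean bags involve disjoint features, so their losses are independent. Each has variance $O(s\Delta_j^2+s^2)$, and the total variance is $O(sW+ns)$. If $K>k_0$, then by (3) a valid output needs a loss at least $W/2$ below its mean. By Chebyshev's inequality this has probability $O((sW+ns)/W^2)=o(1)$. Together with (2), this proves the theorem. ∎

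## Appendix C: Proof of Theorem 7

Let $d=\lfloor n/400\rfloor$. Fix public vectors $v_1,\dots,v_Q\in\mathbb F_2^d$ with two properties:

- Every linear hyperplane contains $(\frac12\pm o(1))Q$ of them.
- Every subspace of codimension 7 contains at most $Q/100$ of them.

Random vectors have both properties, by Hoeffding's inequality with deviation $Qn^{-1/4}$ and a union bound over $2^{O(n)}$ subspaces.

**The task.** A distribution is indexed by $\omega\in\mathbb F_2^d$ and $\zeta\in\{0,1\}^Q$. The feature $x$ is uniform. Its label is a fair coin if $\langle\omega,v_x\rangle=0$, and equals $\zeta_x$ otherwise.

An output is a list $T\in[Q]^m$ and a vector $z\in\mathbb F_2^d$. It is *well formed* if the vectors $v_x$ for $x\in T$ span $\mathbb F_2^d$, and at most $d/4$ features occur more than once in $T$. It is valid if, in addition,
$$\Big\langle\omega,\ z-\sum_{x\in T}\zeta_xv_x\Big\rangle=0,$$
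where sums over $T$ count multiplicity.

**The mechanism.** Use Algorithm 2. The second stage outputs its list of features $T$. With probability $\alpha$ it sets $z=\sum_iy_iv_{x_i}$, and otherwise it draws $z$ uniformly. Linear hashes of this kind are the classical extractors for bit-fixing sources (Chor et al., 1985).

In the task's family, two records coincide with probability at most $(\frac34+o(1))/Q$, so the test accepts with probability $1-o(1)$. The list fails to span with probability at most $2^d0.6^m$, and it has $O(\ln^4n)$ repeats in expectation. The true sum always satisfies the linear condition, and a uniform $z$ satisfies it with probability at least $\frac12$. The success probability is thus at least $\frac{1+\alpha}2-o(1)$.

**Passing.** Let $\mathcal D$ be non-concentrated. Expose the other $m-1$ records of the second half in order, and track the span of the masks' vectors. While this span has codimension at least 7, it contains at most $Q/100$ of the $v_x$. By (1), the next record then enlarges it with probability more than $0.01$. Since $0.01m\ge2d$, the final codimension is at most 6 except with probability $e^{-\Omega(n)}$.

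Given such a $\Xi$ and either value of the target label, the true sum is uniform on a coset of this span. So $P_0$ and $P_1$ give every $z$ a probability between $(1-\alpha)2^{-d}$ and $(1+63\alpha)2^{-d}$. The ratio of these bounds is $e^\epsilon$, and Lemma 11 applies.

**Lower bound.** Draw $\omega$ and $\zeta$ uniformly. The expected number of features repeated among the $N$ records is at most $N^2/Q=o(d)$. Fix the features, and assume that at most $d/4$ are repeated, which fails with probability $o(1)$. Let $V$ be the span of the vectors of the repeated features.

For each absent feature, draw one extra label that the algorithm ignores. Let $y_x$ be the first label of feature $x$. Since $\zeta$ is uniform, the labels of the unrepeated features are independent fair coins, independent of $\omega$ and of the other labels. The posterior of $\omega$ therefore depends only on the inner products of $\omega$ with $V$.

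Let $u=z-\sum_{x\in T}y_xv_x$. We have $y_x=\zeta_x$ whenever $\langle\omega,v_x\rangle=1$, so validity requires $\langle\omega,u\rangle=0$. If $u\notin V$, some vector orthogonal to $V$ has inner product 1 with $u$. Adding it to $\omega$ preserves the posterior, so $\langle\omega,u\rangle$ is a fair coin. It remains to bound the probability of a well-formed output with $u\in V$.

A well-formed $T$ contains a basis, and at least $3d/4$ of the basis features occur once in $T$. Among these, choose by a fixed rule a set $I(T)$ of at least $d/2$ features whose vectors are linearly independent modulo $V$. None of them is repeated in the data. For malformed outputs let $I(T)=\emptyset$.

Flipping the label of an unrepeated feature $x$ preserves the law of the labels. If $x\in I(T)$, it adds $v_x$ to $u$. By Label DP,
$$\Pr[x\in I(T),\ u\in V]\le e^{\epsilon'}\Pr[x\in I(T),\ u+v_x\in V]+\delta',$$
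with no $\delta'$ term for absent features. The vectors of $I(T)$ lie in distinct cosets of $V$, so the events on the right are disjoint. Summing over $x$,
$$\frac d2\,\Pr[\text{well formed},\ u\in V]\le e^{\epsilon'}+N\delta'.$$
The average success probability is at most $\frac12+(e^{\epsilon'}+N\delta')/d+o(1)$. ∎

## Appendix D: From passing to Label DP

**Proof of Theorem 6.** The sampled indices are distinct except with probability $n^2/N$. When they are distinct, the sampled records have law $\mathcal D^n$. This proves the second claim.

For privacy, fix two datasets that differ at index $j$, where they hold $(x,y)$ and $(x,y')$. Let $\mathcal D_t$ pick a uniform index and, if it picks $j$, use $y'$ with probability $t$ and $y$ otherwise. For an event $E$, put $F(t)=\Pr[M(\mathcal D_t^n)\in E]$. We must bound $F(1)$ in terms of $F(0)$.

Let $a_i$, $a_i'$ and $\bar a_i$ be the probabilities of $E$ given that record $i$ equals $(x,y)$, equals $(x,y')$, and has feature $x$, respectively. Then
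$$F'(t)=\frac1N\sum_i(a_i'-a_i).$$

Under $\mathcal D_t$, both records have mass at least $t_*/N$, where $t_*=\min(t,1-t)$. Apply Definition 2 to the event that the output is in $E$ and the $i$th shown record is $(x,y')$, and then likewise with $(x,y)$. This gives
$$a_i'\le e^\epsilon\bar a_i+N\delta_n/t_*\qquad\text{and}\qquad\bar a_i\le e^\epsilon a_i+N\delta_n/t_* .$$
Hence $a_i'-a_i\le(e^{2\epsilon}-1)\min(a_i,a_i')+O(N\delta_n/t_*)$.

Let $L\sim\mathrm{Bin}(n,1/N)$ count the draws of index $j$. Then
$$\frac1N\sum_i\min(a_i,a_i')\le\mathbb E[L\mathbf 1_E]\le2F(t)+3\,\mathbb E\binom L3\le2F(t)+n^{-3}.$$
So $F'\le2(e^{2\epsilon}-1)F+O(n^{-3}+n\delta_n/t_*)$. Integrate over $[\delta_n,1-\delta_n]$, and use $|F'|\le1$ on the two remaining intervals. The result is
$$F(1)\le e^{2(e^{2\epsilon}-1)}F(0)+O\big(n^{-3}+n\delta_n\ln(1/\delta_n)\big),$$
and the last term is $O(n^{-3})$. ∎

**Proof of Lemma 10.** We use propose-test-release (Dwork and Lei, 2009), with a union bound over a neighborhood as in Ghazi et al. (2023).

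Given the features, let $P_q$ be the law of $M$ on independent labels $y_i\sim\mathrm{Bernoulli}(q_i)$. Put $H(P\|P')=\sup_E\big(P(E)-e^{2\epsilon}P'(E)\big)$, which is jointly convex. Call $q$ *unstable* if $H(P_q\|P_{\tilde q})>n^{-C}$ for some $\tilde q$ that differs from $q$ in one coordinate.

Let $\Delta(q)$ be the Hamming distance from $q$ to the unstable vectors, and let $K=\lceil C\ln n/\epsilon\rceil$. The algorithm $\hat M$ releases a sample from $P_q$ if $\Delta(q)+\mathrm{Lap}(1/\epsilon)>K$. Otherwise it outputs $\bot$.

*Privacy.* The test is $\epsilon$-DP. If $q$ is stable, the required inequality against each neighbor follows from the definition of stability. If $q$ is unstable, a sample is released with probability at most $e^{-\epsilon K}\le n^{-C}$.

*Accuracy.* Averaging $P_q$ over the game gives $M(\mathcal D^n)$. It therefore suffices to show that $\Pr[\Delta(q)\le2K]=o(1)$.

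Write $q^{J\to w}$ for $q$ with the coordinates in $J$ replaced by $w$, and define
$$G_i(q)=H(P_{q^{i\to0}}\|P_{q^{i\to1}})+H(P_{q^{i\to1}}\|P_{q^{i\to0}}).$$
The law $P_q$ is affine in each coordinate of $q$. By joint convexity, $\Delta(q)\le2K$ implies
$$G_i(q^{J\to w})>n^{-C} \tag{4}$$
for some $i$, some $J\subseteq[n]\setminus\{i\}$ with $|J|\le2K$, and some $w\in\{0,1\}^J$. There are $n^{O(K)}$ such triples. Fix one.

Let $\mathcal D'$ flip the label of $\mathcal D$ with probability $\eta=n^{-C-2}$, and let $q'$ be the posterior vector of the game on $\mathcal D'$. We claim that
$$\mathbb E\,G_i(q')=O(\delta_n/\eta). \tag{5}$$
The shown records and $b_{-i}$ determine $q'_{-i}$, so the distinguishing event in Definition 2 may depend on it.

- In the paired game, each order of two different labels is shown at $i$ with probability at least $\eta/2$. The two values of $b_i$ then give the laws $P_{q'^{\,i\to0}}$ and $P_{q'^{\,i\to1}}$, which proves (5).
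- In the standard game, each label $y$ is shown with probability at least $\eta$. The two values of $b_i$ give $P_{q'^{\,i\to y}}$ and a law that does not depend on $y$. Comparing through this common law proves (5).

Couple the two games by using the same features and bits, and flipping the training labels independently. Condition on the features and on the $\mathcal D$-game outside $J$. This determines whether (4) holds. With conditional probability at least $\frac12(\eta/2)^{2K}$, both of the following occur:

- Every record in $J$ has $b_j=0$ and $\mathcal D'$-label $w_j$.
- No label outside $J$ is flipped.

In that case $q'$ is within $\eta$ of $q^{J\to w}$ in each coordinate. So (4) implies $G_i(q')\ge n^{-C}-O(n\eta)\ge n^{-C}/2$. By (5), event (4) has probability at most $\delta_nn^{O(K)}$. The union bound gives $\exp(-\ln^3n+O(\ln^2n))=o(1)$. ∎

**Proof of Theorem 9.** In the paired game, the posterior vector is the vector of training labels. Apply $\hat M$ to the dataset. ∎

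**Proof of Theorem 8.** Let $f_x$ be the known feature probabilities, and let $N_0=n^{3/2}\ln^2n$. Call $x$ *light* if $f_x<1/(n^2\ln n)$, and *heavy* otherwise. Use the first $\mathrm{Poi}(N_0)$ records, which are available with probability $1-o(1)$. The feature counts are then independent, with laws $\mathrm{Poi}(N_0f_x)$.

We form $\mathrm{Poi}(2nf_x)$ *slots* for each feature. A light slot is one record, and is obtained by thinning. A heavy slot is a pair of records with the same feature.

To form the heavy slots for $x$, distribute its records at random among $\lceil N_0f_x\rceil$ bins. Each bin has an independent count $R\sim\mathrm{Poi}(\mu)$, where $\min(N_0f_x,\frac12)\le\mu\le1$. We want $J\sim\mathrm{Poi}(\nu)$ disjoint pairs from the bin, where $\nu=2n\mu/N_0$. Since $\mu^2/\nu\ge\frac12\ln^3n$, every $1\le j\le\ln n$ satisfies
$$\Pr[R\ge2j]\ge\frac{\mu^{2j}}{e\,(2j)!}\ge\frac{(\mu^2/2j)^j}{e\,j!}\ge\frac{\nu^j}{j!}\ge\Pr[J\ge j].$$
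Draw $J$ from $R$ by the quantile coupling. Then $2J\le R$ unless $J>\ln n$, which has probability at most $\nu^{\ln n}\le n^{-(\ln n)/2}$. There are at most $N_0+n^2\ln n$ bins, so all of them succeed with probability $1-o(1)$.

Shuffle the slots and keep the first $n$, which exist with probability $1-o(1)$. Let $q_i$ be the average of the labels in slot $i$, and output $\hat M(x,q)$. If any step fails, output $\bot$.

The selection uses only features, and each record enters at most one $q_i$. The algorithm is therefore $(3\epsilon,n^{-C})$-Label DP on all datasets.

For accuracy, note that up to an error of $o(1)$ the slots are i.i.d. with feature marginal $f$. Let $\tilde{\mathcal D}$ be the random distribution obtained from $\mathcal D$ by drawing one label for each light feature and fixing it. A light feature repeats among $n$ draws with probability at most $1/\ln n$. So replacing $\mathcal D$ by $\tilde{\mathcal D}$, and averaging over $\tilde{\mathcal D}$, changes both the law of the slots and $M(\mathcal D^n)$ by at most $1/\ln n$.

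Under $\tilde{\mathcal D}$, a slot with a deterministic feature has $q_i$ equal to its label. A slot with a noisy feature holds two fair labels. Its $q_i$ is $\frac12$ with probability $\frac12$, and is a uniform bit otherwise. This is exactly the law of the posterior vector in the standard game on $\tilde{\mathcal D}$, so Lemma 10 completes the proof. ∎
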